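# ON THE OPTIMAL RATE OF SINGLE-CUT SERIOUS STEPS FOR MAXIMAL MONOTONE INCLUSIONS WITH AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

A serious step of the bundle method for maximal monotone inclusions projects the iterate onto one half-space supplied by the oracle. We determine how fast such steps and their relaxations can converge, for operators defined on all of $\mathbb R^n$, $n\ge2$, that satisfy a Lipschitzian error bound. Only serious steps are counted, not the work spent on choosing them. If the relaxation factors are bounded away from 2, the best rate that can be guaranteed after $k$ steps is $k^{-1/2}$, already in the plane. If all factors in $(0,2]$ are allowed, the best worst-case rate near the solution set is $\sqrt{\min\{n,k\}}/k$. It is attained by letting an auxiliary billiard choose the order of the cuts. For a consistent system of linear inequalities with Hoffman constant $\kappa$, the same rule makes the classical relaxation method halve the distance to the feasible set in $O(\kappa\min\{\kappa,\sqrt n\})$ steps instead of $O(\kappa^2)$. This is also optimal.

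## 1. Introduction

Let $T$ be a maximal monotone operator with domain $\mathbb R^n$. We are concerned with the inclusion

$$0\in T(x),\tag{1}$$

whose solution set $S$ is assumed nonempty. The operator is accessed through an oracle which, given $y$, returns one element $v\in T(y)$ of its own choosing. Rates of convergence will be studied under the usual error bound: for some $L,\delta>0$,

$$v\in T(x),\ \|v\|\le\delta\quad\Longrightarrow\quad \operatorname{dist}(x,S)\le L\|v\|.\tag{2}$$

By monotonicity, every answer of the oracle gives a *cut* $\{u\mid\langle v,u-y\rangle\le0\}$ containing $S$. The bundle method of Burachik, Sagastizábal and Svaiter [2] makes null steps until it finds a cut that separates the iterate from $S$ well enough. It then makes a serious step, which is the projection onto that cut. Sagastizábal and Solodov [14] proposed to read these serious steps as iterations of the hybrid projection–proximal point method of [17], which converges linearly under (2).

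There is a difference between the two methods. The hybrid method may use any element of $T(y)$, while the bundle method must move along an element that the oracle has returned. This suggests a question. *If null steps are free, how fast can a method converge when each serious step is a relaxed projection onto a single oracle cut?*

Let $M$ bound the norms of the oracle's answers, and let $n\ge2$. The answer has two parts.

- With relaxation factors bounded away from 2, the rate is $k^{-1/2}$. On one planar example, from one starting point, no choice of cuts does better. In particular, the linear rate stated in [14] is not attained there (see Remark 2.2).
- With all factors in $(0,2]$ allowed, and for starting points within distance $L\delta$ of $S$, the optimal worst-case distance to $S$ after $k$ steps is, up to universal constants,
$$LM\,\frac{\sqrt{\min\{n,k\}}}{k}.$$

Thus, in a fixed dimension, over-relaxation alone squares the rate. No smoothness, symmetry or polyhedral structure is needed.

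The second part rests on a new estimate for the relaxation method of Agmon [1] and Motzkin and Schoenberg [12]. The general step counts known to us for that method are quadratic in the condition number, for greedy, random and mixed choices of the constraint [1,3,6,10]. Linear dependence has been obtained by changing the steps, through momentum or combinations of constraints [9,15]. Over-relaxation is known to give such a gain in special cases, notably for consistently ordered matrices [19] and for two subspaces [5]. The underlying fact, that two reflections make a rotation, is also the basis of Grover's algorithm [7]. We obtain the gain for every consistent system of linear inequalities, with the optimal dependence on the dimension.

Steps that combine several cuts are not subject to our lower bounds. They can converge linearly, as in the hybrid extragradient method [16] and in recent bundle methods for piecewise smooth convex functions [11,20]. Our results measure what is lost by moving along one cut at a time.

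In § 2 we define single-cut methods and prove the lower bounds. In § 3 we show how to collect a bundle and in which order to use its cuts. Section 4 combines the two procedures and gives the rates, first for (1) and then for linear inequalities.

## 2. Single-cut methods

We write $B(x,\rho)$ for the closed Euclidean ball, $t^+=\max\{t,0\}$, and $d_k=\operatorname{dist}(x^k,S)$.

**Algorithm 2.1 Single-Cut Method (SCM)**

Fix $\bar\gamma\in[1,2]$ and $x^0\in\mathbb R^n$. For $k=0,1,\dots$:

**Null steps.** Call the oracle at any points. Among all answers received so far, select a pair $(y,v)$ with $\langle v,x^k-y\rangle>0$.

**Serious step.** Choose $\gamma_k\in(0,\bar\gamma]$ and set
$$x^{k+1}=x^k-\gamma_k\frac{\langle v,x^k-y\rangle}{\|v\|^2}\,v.\tag{3}$$
∎

**Remark 2.1** Among positive factors, those in $(0,2]$ are exactly the ones for which (3) does not increase the distance to any point of the cut. Hence $\|x^k-z\|$ is nonincreasing for every $z\in S$. The methods of [2,14] are instances of SCM with $\gamma_k=1$. In the lower bounds below, the trial points and the factors may be chosen with full knowledge of $T$.

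Our examples are built from a familiar zigzagging function; compare [20, § 1.1]. Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. For $2m\le n$, denote the first $2m$ coordinates of $x$ by $(s_1,t_1,\dots,s_m,t_m)$, and put

$$T=\partial f,\qquad f(x)=\max_{1\le i\le m}\{|s_i|+H(t_i)\}.\tag{4}$$

The oracle takes a maximizing index $i$. It returns the vector equal to $(\operatorname{sgn}s_i,H'(t_i))$ in the $i$-th block and to zero elsewhere, with $\operatorname{sgn}0=1$. All subgradients of $f$ have norm at most $\sqrt2$.

Here $d=\operatorname{dist}(x,S)$ is the norm of the first $2m$ coordinates. For $v\in\partial f(x)$,
$$\|v\|\,d\ge f(x)\ge H\big(d/\sqrt{2m}\big)\ge\min\Big\{\frac{d^2}{4m},\frac{d}{2\sqrt{2m}}\Big\}.$$
So (2) holds with $L=4m$ and $\delta=1/(4\sqrt m)$.

**Theorem 2.1**

*(i) Consider (4) with $n=2$ and $m=1$. Let $\bar\gamma=2-\eta$ with $\eta\in(0,1]$, and let $x^0=(0,t_0)$ with $0<t_0\le\eta^2/8$. Then all iterates of SCM satisfy*
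$$d_k\ge\big(t_0^{-2}+40\eta^{-3/2}k\big)^{-1/2}.$$

*(ii) Let $n\ge2$, $k\ge1$ and $L,M>0$. There exist a subdifferential $T$ on $\mathbb R^n$, bounded by $M$ and satisfying (2) with this $L$ and some $\delta$, an oracle, and a point $x^0$ with $d_0\le L\delta$, such that every run of SCM with $\bar\gamma=2$ satisfies*
$$d_j\ge\frac{LM}{20}\,\frac{\sqrt{\min\{n,k\}}}{k}\qquad\text{for all } j\le k.$$

**Proof.** A serious step for (4) changes only one block, say from $(s,t)$ to $(s',t')$. In that block $v=(\omega,\tau)$ with $\omega=\pm1$, and $\langle v,y\rangle\ge\tau^2$. Therefore $s'=s-\alpha\omega$ and $t'=t-\alpha\tau$, where

$$0<\alpha\le\alpha(1+\tau^2)\le\bar\gamma(\omega s+\tau t-\tau^2)\le\bar\gamma(\omega s+t^2/4).\tag{5}$$

Bounding $\omega s'=\omega s-\alpha$ from both sides, and expanding $s'^2+t'^2$, we get

$$|s'|\le\max\{|s|,\ (\bar\gamma-1)|s|+t^2/2\},\qquad s'^2+t'^2\le s^2+t^2-2\alpha\tau^2.\tag{6}$$

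In particular, $|t|\le t_0$ throughout if the block starts at $(0,t_0)$.

[(i)] We show that the conditions $t>0$ and $|s|\le2t^2/\eta$ are preserved. Under these conditions, (5) gives $\tau^2-\tau t\le2t^2/\eta$, so $|\tau|\le2t/\sqrt\eta$. It also gives $\alpha\le5t^2/\eta$. Hence

$$t'\ge(1-\epsilon)t,\qquad\text{where }\ \epsilon:=10\eta^{-3/2}t^2\le1/4.\tag{7}$$

If $|s|<t^2/\eta$, then (6) and (7) yield $|s'|\le t^2/\eta\le2t'^2/\eta$.

If $|s|\ge t^2/\eta$, then (5) forces $\omega s=|s|$ and $\alpha\le(2-\eta/2)|s|$. It follows that $|s'|=\big||s|-\alpha\big|\le|s|-\eta\alpha/4$. On the other hand,
$$\frac{2t'^2}{\eta}\ge\frac{2t^2}{\eta}-8\eta^{-3/2}t^2\alpha\ge\frac{2t^2}{\eta}-\frac{\eta\alpha}4 .$$
So the conditions are preserved in this case too.

Thus (7) holds at every step. Since $(1-\epsilon)^{-2}\le1+4\epsilon$, we obtain $t'^{-2}\le t^{-2}+40\eta^{-3/2}$, which proves (i).

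[(ii)] Take $m=\min\{\lfloor n/2\rfloor,k\}$, and start each block at $(0,t_0)$ with $t_0=m/k\le1$. Then $d_0\le\sqrt m=L\delta$, for the constants of (4).

Consider a block that receives $J$ steps, numbered $0,\dots,J-1$. By (6), $|s|\le lt_0^2/2$ before step $l$. So (5) gives $\alpha_l\le(l+\frac12)t_0^2$, and $\sum\alpha_l\le J^2t_0^2/2$. Also by (6), $\sum\alpha_l\tau_l^2\le t_0^2/2$. By the Cauchy–Schwarz inequality, the coordinate $t$ of this block changes by at most $\sum\alpha_l|\tau_l|\le Jt_0^2/2$.

After $j\le k$ steps in total, we therefore have $\sum_it_i\ge mt_0-kt_0^2/2=m^2/(2k)$. Since $LM=4\sqrt2\,m$ and $m\ge\min\{n,k\}/3$,
$$d_j\ge\frac{m^{3/2}}{2k}=\frac{LM\sqrt m}{8\sqrt2\,k}\ge\frac{LM\sqrt{\min\{n,k\}}}{20k}.$$
Replacing $T$ by $aT(\cdot/b)$, with $a,b>0$, multiplies $M$ by $a$, and multiplies $LM$, $L\delta$ and all distances by $b$. This gives arbitrary $L$ and $M$. ∎

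**Remark 2.2** Theorem 4.1 of [14] asserts that an infinite sequence of serious steps is a hybrid proximal sequence, and hence converges linearly under (2). By item (i), with $\eta=1$, the serious steps in our example neither reach the solution nor approach it linearly, however the parameters and tolerances are managed. The proof in [14] passes from $\langle v,s\rangle>\theta\min\{\|s\|,\|v\|\}^2$, where $\theta\in(1/2,1)$ and $s$ is the search direction, to $\|s-v\|^2\le2(1-\theta)\max\{\|s\|,\|v\|\}^2$. This fails when $v$ is a large multiple of $s$. The results of [17] are not affected.

## 3. Bundles and reflections

We represent a bundle by its normalized cuts $\ell_i(u)=\langle v^i,u-y^i\rangle/\|v^i\|$, with repetitions deleted. These are finitely many distinct affine functions with unit gradients $a_i$. For $\rho\ge0$, define

$$P_\rho=\{u\mid\ell_i(u)\le\rho\ \text{ for all } i\},\qquad\Theta(x)=\sup_{\rho>0}\ \rho\,\operatorname{dist}(x,P_\rho).$$

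Note that $S\subset P_0$. We first produce a bundle for which $\Theta(x)$ is large. We then show that the squared distance to any solution can be decreased by a constant times $\Theta(x)/\sqrt n$ per serious step.

### 3.1. Collecting the bundle

Fix $\mu>0$. Let $p(x)=(I+T/\mu)^{-1}(x)$ be the proximal point, and put $R(x)=\|x-p(x)\|$. The function $R$ is continuous and vanishes exactly on $S$. By monotonicity, $R(x)\le\operatorname{dist}(x,S)$, and $R(x)\le\|v\|/\mu$ for all $v\in T(x)$.

The null steps are projected subgradient steps for the proximal subproblem, with the stepsizes and weights of [8].

**Algorithm 3.1 Null Steps (NS)**

Given $x$, set $y^1=x$. For $J=1,2,\dots$:

**Oracle call.** Obtain $v^J\in T(y^J)$. If $v^J=0$, stop, since $y^J$ solves (1). Otherwise set $g^J=v^J+\mu(y^J-x)$.

**Test.** With $\lambda_j=2j/(J(J+1))$, compute
$$\beta=\Big(\sum_{j\le J}\lambda_j\|y^j-x\|^2\Big)^{1/2},\qquad E=\frac{2}{\mu J(J+1)}\sum_{j\le J}\|g^j\|^2 .$$
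If $8E\le\mu\beta^2$, return the bundle $\{(y^j,v^j)\}_{j\le J}$.

**Next trial point.** Let $y^{J+1}$ be the projection of $y^J-\frac{2}{\mu(J+1)}g^J$ onto $Y:=B(x,\|v^1\|/\mu)$. ∎

**Lemma 3.1** *Suppose that the oracle's answers have norm at most $M$. If $x\notin S$, then NS ends after at most $144M^2/(\mu R(x))^2$ oracle calls. Any bundle that NS returns satisfies $x\notin P_0$ and*

$$\operatorname{dist}(x,P_\rho)\ge\frac{R(x)}3\ \text{ for }\rho=\frac{\mu R(x)^2}{9M},\qquad\text{so that}\qquad\Theta(x)\ge\frac{\mu R(x)^3}{27M}.\tag{8}$$

**Proof.** Write $p=p(x)$, $R=R(x)$ and $f_j(u)=\langle v^j,u-y^j\rangle+\frac\mu2\|u-x\|^2$. For $u\in Y$, nonexpansiveness of the projection gives
$$\begin{aligned}f_j(y^j)-f_j(u)&=\langle g^j,y^j-u\rangle-\tfrac\mu2\|y^j-u\|^2\\&\le\tfrac{\mu(j-1)}4\|y^j-u\|^2-\tfrac{\mu(j+1)}4\|y^{j+1}-u\|^2+\tfrac{\|g^j\|^2}{\mu(j+1)}.\end{aligned}$$
Multiplying by $\lambda_j$ and summing, we obtain

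$$\sum_j\lambda_j\langle v^j,u-y^j\rangle\ge\frac\mu2\big(\beta^2-\|u-x\|^2\big)-E\qquad\text{for all }u\in Y.\tag{9}$$

We have $p\in Y$ and $\mu(x-p)\in T(p)$. By monotonicity, the left-hand side of (9) at $u=p$ is at most $\mu\sum_j\lambda_j\langle x-p,p-y^j\rangle\le-\mu R^2+\mu R\beta$. Hence

$$\mu(\beta-R)^2\le2E.\tag{10}$$

Since $\|g^j\|\le2M$, we have $E\le8M^2/(\mu(J+1))$. Once $J+1\ge144M^2/(\mu R)^2$, this gives $E\le\mu R^2/18$. Then $\beta\ge2R/3$ by (10), and the test is passed.

Whenever the test is passed, $\beta>0$ because $g^1\ne0$, and (10) gives $\beta\ge2R/3$. If $\|u-x\|<\beta/2$, then $u\in Y$ and the right-hand side of (9) exceeds $\mu\beta^2/4$. So $\ell_j(u)>\mu\beta^2/(4M)$ for some $j$. The remaining assertions follow. ∎

### 3.2. Ordering the reflections

In this subsection the operator plays no role. We are given any finite family of distinct affine functions $\ell_i$ with unit gradients $a_i$, such that $P_0\neq\emptyset$, and a point $x\notin P_0$. For a parameter $r>0$, define
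$$\Phi_i(u)=u-2\big(\ell_i(u)-3r\big)^+a_i .$$
This map folds the space along the hyperplane $\{\ell_i=3r\}$, so it is nonexpansive. If it moves $u$, then $\Phi_i(u)=u-\gamma\ell_i(u)a_i$ with $\gamma=2(1-3r/\ell_i(u))\in(0,2)$, which is a step of the form (3). Expanding the square shows that, for all $u$ and $z$,

$$\|\Phi_i(u)-z\|^2=\|u-z\|^2+4\big(\ell_i(u)-3r\big)^+\big(\ell_i(z)-3r\big).\tag{11}$$

**Algorithm 3.2 Reflection Procedure (RP)**

**Choose the scale.** Take $r\in\{2^j\mid j\in\mathbb Z\}$ maximizing $r\operatorname{dist}(x,P_{4r})$. Let $D=\operatorname{dist}(x,P_{4r})$, and let $q$ be the projection of $x$ onto $P_{2r}$.

**Trial.** Draw independently $c$ uniformly from $K:=P_{4r}\cap B(q,D)$ and $w$ uniformly from $B(x,D/16)$. Start with an empty list. While $\|w-x\|<D/2$:

- move $c$ to the last point of the segment $[c,w]$ that belongs to $P_{4r}$;
- take the smallest $i$ with $\ell_i(c)=4r<\ell_i(w)$;
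- replace $w$ by $\Phi_i(w)$ and append $i$ to the list.

**Acceptance.** If the list has more than $5\sqrt n\,D/r$ entries, discard it and make a new trial.

**Serious steps.** For the accepted list $i_1,\dots,i_l$, return $x^+=\Phi_{i_l}\circ\dots\circ\Phi_{i_1}(x)$. Each map that moves the point counts as one serious step. ∎

**Remark 3.1** The procedure is well-defined. The product $r\operatorname{dist}(x,P_{4r})$ vanishes for large $r$, is positive for small $r$, and is at most $r\operatorname{dist}(x,P_0)$. So the scale is found by solving finitely many quadratic programs. The convex set $P_{4r}$ has nonempty interior and contains $q$, so $K$ has positive volume. Inside the loop $w\notin P_{4r}$, so the index $i$ exists.

**Remark 3.2** The point $c$ behaves like a billiard ball in $P_{4r}$ that always heads for $w$. If $w$ were reflected in the wall $\{\ell_i=4r\}$ itself, the path would be that of an ordinary billiard, whose flow preserves phase volume; see [18]. Because the mirror is displaced by $r$, each collision expands phase volume, and short steps expand it most. The available volume is bounded, so most trajectories make few short steps. This is the idea of the next proof.

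**Theorem 3.1** *Each trial of RP is finite and is accepted with probability at least $1-e^{-n}$. The output $x^+$ is obtained from $x$ by $N\ge1$ serious steps with factors in $(0,2)$. With $c_0=2^{-14}$, it satisfies*

$$\|x^+-z\|^2\le\|x-z\|^2-c_0N\max\Big\{\frac{\Theta(x)}{\sqrt n},\ \frac{\Theta(x)^2}{\operatorname{dist}(x,P_0)^2}\Big\}\qquad\text{for all }z\in P_0.\tag{12}$$

**Proof.** For every $\rho>0$ there is a power of two in $(\rho/8,\rho/4]$. Comparing $r$ with that number, with $r/2$, and with $8r$, we obtain

$$rD\ge\Theta(x)/8,\qquad\|x-q\|\le2D,\qquad\operatorname{dist}(x,P_{32r})\le D/8.\tag{13}$$

*Step 1: the motion in continuous time.* Call the hyperplanes $\{\ell_i=4r\}$ *walls*, and call each replacement of $w$ a *collision*. Between collisions, keep $w$ fixed and let $\dot c=w-c$. This traces the same segments as the trial. For the analysis, we continue the motion by the same rule after the trial has ended.

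At a collision with wall $i$, put $h=\ell_i(w)-3r$, so that $h>r$. By (11), $\|w-q\|^2$ decreases by at least $4hr$, while $\|w-c\|^2$ increases by exactly $4hr$. Initially $\|w-q\|\le33D/16$. Summing over all collisions gives

$$\sum_jh_j\le\frac{(33D/16)^2}{4r}\le\frac{1.1\,D^2}{r}.\tag{14}$$

In particular, there are at most $2D^2/r^2$ collisions, and the trial is finite. Moreover, $w$ stays in the ball $B^*:=B(q,33D/16)$, and hence so does $c$.

The quantity $\|w-q\|^2+\|w-c\|^2$ is initially at most $(33^2+49^2)D^2/16^2<14D^2$. It does not increase at collisions, and between them its derivative is $-2\|w-c\|^2$. While the trial lasts, $\|w-c\|\ge\|c-x\|-\|w-x\|\ge D/2$. Therefore the trial ends before time $28$.

*Step 2: the Jacobian of a collision.* Between two collisions, $c(t)=w+e^{-t}\zeta$ with a constant pair $(w,\zeta)$. A collision with wall $i$ at time $t$ replaces this pair by $(w-2ha_i,\ \zeta+2he^ta_i)$.

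Put $\nu=-\langle a_i,\zeta\rangle$. The condition $\ell_i(c(t))=4r$ reads $e^t=\nu/(h-r)$. So the collision leaves unchanged the components of $w$ and $\zeta$ orthogonal to $a_i$, and acts on the other two coordinates by
$$(h,\nu)\longmapsto\Big(-h,\ -\nu\,\frac{h+r}{h-r}\Big).$$
This defines a diffeomorphism $C_i$ from the open set $\{h>r\}\subset\mathbb R^{2n}$ onto $\{h<-r\}$, with Jacobian determinant $(h+r)/(h-r)$.

Let $\Psi$ map the initial pair $(c,w)$ to the pair $(c,w)$ at time $28$. On the set of initial pairs with a given list of collisions up to that time, $\Psi$ is the restriction of a diffeomorphism. The absolute value of its Jacobian determinant is

$$e^{-28n}\,\Pi,\qquad\text{where }\ \Pi:=\prod_j\frac{h_j+r}{h_j-r}\tag{15}$$

and the product runs over those collisions.

*Step 3: $\Psi$ is injective outside a null set.* The walls are distinct hyperplanes, since the $\ell_i$ are distinct and are all nonpositive on $P_0$. Call an initial pair *regular* if $c(0)$ and $c(28)$ lie on no wall, and each collision point lies on only one wall.

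Consider the pairs $(w,\zeta)$ for which $w+\zeta$ or $w+e^{-28}\zeta$ lies on a wall, or the line $w+\mathbb R\zeta$ meets the intersection of two walls. They form a null set. The preimages of this set under the countably many finite compositions of the $C_i$ are also null. Hence almost every initial pair is regular.

On a regular trajectory, each flight between collisions has positive duration and, apart from its endpoints, runs in the interior of $P_{4r}$. Suppose we know the pair $(w,\zeta)$ of a flight and its final time $t$. The flight began at the largest $t'\in[0,t)$ for which $w+e^{-t'}\zeta$ lies on a wall, or at time $0$ if there is no such $t'$. In the former case the wall $i$ is unique, and $C_i^{-1}$ gives the pair of the preceding flight. Thus the state at time $28$ determines the whole trajectory.

*Step 4: the number of collisions.* The map $\Psi$ sends $K\times B(x,D/16)$ into $(P_{4r}\cap B^*)\times B^*$. By convexity, $P_{4r}\cap B^*\subset q+\frac{33}{16}(K-q)$. So the volume of the second product is at most $(33/16)^n33^n<e^{5n}$ times that of the first.

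Apply the change of variables formula separately for each list. The images of the regular pairs are disjoint by Step 3, so (15) gives
$$\mathbb E\,\Pi\le e^{33n}.$$
By Markov's inequality, $\Pi\le e^{34n}$ with probability at least $1-e^{-n}$. Since $\log\frac{h+r}{h-r}\ge2r/h$, on this event $\sum_j1/h_j\le17n/r$. By (14) and the Cauchy–Schwarz inequality, the number $l'$ of collisions up to time $28$ then satisfies
$$l'^2\le\Big(\sum_jh_j\Big)\Big(\sum_j\frac1{h_j}\Big)\le\frac{19\,nD^2}{r^2}.$$
The trial has ended by that time, so it is accepted.

*Step 5: the progress made by $x$.* The same nonexpansive maps are applied to $x$ and to $w$. Hence $x^+$ is within $D/16$ of the value of $w$ at the end of the trial, and $\|x^+-x\|\ge7D/16$. By (13), there is $u\in P_{32r}$ with $\|u-x\|\le D/8$. For this point,
$$\|x^+-u\|^2-\|x-u\|^2\ge\|x^+-x\|\big(\|x^+-x\|-D/4\big)\ge\tfrac{21}{256}D^2 .$$

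Let $2A$ be the total length of the steps from $x$ to $x^+$. By (11), the left-hand side above is at most $4\cdot29\,rA$. For $z\in P_0$, the same identity gives
$$\|x-z\|^2-\|x^+-z\|^2\ge12\,rA\ge\frac3{29}\cdot\frac{21}{256}D^2\ge\frac{D^2}{120}.$$

Finally, $N\ge1$ because $x^+\ne x$. The acceptance test, Step 1 and (13) give
$$N\le\frac{5\sqrt nD}r\le\frac{40\sqrt n\,D^2}{\Theta(x)},\qquad N\le\frac{2D^2}{r^2}\le\frac{128\,D^2\operatorname{dist}(x,P_0)^2}{\Theta(x)^2},$$
where we used $D\le\operatorname{dist}(x,P_0)$. As $120\cdot128<2^{14}$, (12) follows. ∎

## 4. Bundle method as an accelerated relaxation method

We now alternate the two procedures.

**Algorithm 4.1 Reflected Bundle Method (RBM)**

Choose $\mu>0$ and $x^0\in\mathbb R^n$. Set $k:=0$ and repeat the following *round*.

**Null steps.** Run NS at $x^k$. Stop if it finds a solution.

**Serious steps.** Run RP at $x^k$ with the bundle returned by NS. Denote the results of its serious steps by $x^{k+1},\dots,x^{k+N}$, and set $k:=k+N$. ∎

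**Remark 4.1** RBM is an instance of SCM with all $\gamma_k\in(0,2)$. It does not use $L$, $M$ or $\delta$. Its iterates lie in a ball determined by $x^0$ and any one solution. Since $T$ is bounded on bounded sets [13], the trial points and the oracle's answers are also bounded, in terms of $T$, $x^0$ and $\mu$ only. From now on, $M$ denotes a bound on the norms of these answers.

**Remark 4.2** Inequality (12) holds for every accepted list, so the rates below are not merely bounds in expectation. Exact sampling from $K$ is not needed either. A distribution within total variation distance $1/10$ of the uniform one, as produced by random walks [4], keeps the acceptance probability above $1/2$.

We can now prove our main result.

**Theorem 4.1** *Let $T$ be maximal monotone with domain $\mathbb R^n$ and $S\ne\emptyset$. With probability one, every call of RP made by RBM terminates. In that case the following hold, with a universal constant $C$.*

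*(i) Either NS finds a solution, or there is a last iterate and it solves (1), or $\{x^k\}$ is infinite and converges to a point of $S$. For every iterate $x^k$ with $k\ge1$,*
$$\min_{j<k}R(x^j)^3\le C\,\frac{\sqrt n\,Md_0^2}{\mu k}.$$

*(ii) If, in addition, (2) holds and $\mu d_0\le\delta$, then for every iterate $x^k$ with $k\geq1$,*
$$d_k\le C\,\frac{M(1+L\mu)^3}{\mu}\,\frac{\sqrt{\min\{n,k\}}}{k}.$$
*In particular, for $\mu=1/L$ and $d_0\le L\delta$, we have $d_k\le8CLM\sqrt{\min\{n,k\}}/k$. For $n\ge2$, no single-cut method can improve this guarantee by more than a universal factor.*

**Proof.** The calls of RP terminate almost surely by Theorem 3.1. We take $C=81/c_0$.

[(i)] Let $z$ be the point of $S$ nearest to $x^0$. By (8) and (12), a round that starts at $x$ and makes $N$ serious steps decreases the squared distance to $z$ by at least $c_0N\mu R(x)^3/(27\sqrt nM)$. Summing over the rounds that contain the first $k$ steps gives the stated bound.

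If there are infinitely many rounds, the same sum shows that $R$ tends to zero along their starting points. So $\{x^k\}$ has a cluster point in $S$, and it converges to that point by Remark 2.1. If a call of NS never ends, its starting point solves (1), by Lemma 3.1.

[(ii)] Consider a round that starts at $x$ and makes $N$ serious steps. Let $d$ and $d_+$ be the distances to $S$ at its start and at its end. Since $\mu R(x)\le\mu d\le\delta$, we may apply (2) to $\mu(x-p(x))\in T(p(x))$. This gives $d\le(1+L\mu)R(x)$. By (8),
$$\Theta(x)\ge d^3/\Lambda,\qquad\text{where }\ \Lambda:=27M(1+L\mu)^3/\mu .$$
As $\operatorname{dist}(x,P_0)\le d$, inequality (12) yields

$$c_0N\le\sqrt n\,\Lambda\,\frac{d^2-d_+^2}{d^3},\qquad c_0N\le\Lambda^2\,\frac{d^2-d_+^2}{d^4}.\tag{16}$$

Suppose that $d_k>0$. For the round that produces $x^k$, the two fractions in (16) are at most $1/d_k$ and $1/d_k^2$, respectively. For each earlier round they are at most $2(1/d_+-1/d)$ and $1/d_+^2-1/d^2$, and these bounds telescope. Hence
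$$c_0k\le3\sqrt n\,\Lambda/d_k,\qquad c_0k\le2\Lambda^2/d_k^2 .$$
This proves the estimate. The optimality statement is Theorem 2.1(ii). ∎

**Remark 4.3** Under the assumptions of item (ii), the same bundle can be used in two simpler ways. Projecting onto its most violated cut gives $d_+^2\le d^2-(\mu R(x)^2/(9M))^2$, by (8). Hence $d_k\le9M(1+L\mu)^2/(\mu\sqrt k)$, and the exponent in Theorem 2.1(i) is exact. Projecting onto $P_0$ gives $d_+^2\le d^2-R(x)^2/9$, which is a linear rate, but this is no longer a single-cut step.

It remains to consider linear inequalities. For a system $\ell_i(u)\le0$ with unit gradients $a_i$, a *relaxation step* replaces $u$ by $u-\gamma\ell_i(u)a_i$, where $\ell_i(u)>0$ and $\gamma\in(0,2]$. We say that the system has Hoffman constant at most $\kappa$ if
$$\operatorname{dist}(u,P_0)\le\kappa\max_i\ell_i(u)^+\qquad\text{for all }u.$$
The classical estimate [1,6] halves the distance to $P_0$ in $O(\kappa^2)$ steps.

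**Theorem 4.2** *There is a universal constant $C'$ such that the following hold.*

*(i) Consider a finite consistent system in $\mathbb R^n$ with Hoffman constant at most $\kappa$, and let $\epsilon\in(0,1/2]$. From any infeasible point, repeated application of RP almost surely reduces the distance to $P_0$ to at most $\epsilon$ times its initial value within $C'\kappa\min\{\kappa,\sqrt n\}\log(1/\epsilon)$ relaxation steps.*

*(ii) For all $n\ge2$ and $\kappa\ge1$, there are such a system and a starting point from which any sequence of relaxation steps needs at least $\kappa\min\{\kappa,\sqrt n\}/7$ steps to halve the distance.*

**Proof.** [(i)] Let $d$ and $d_+$ be the distances to $P_0$ before and after a call of RP at $x$. Since $\operatorname{dist}(x,P_\rho)\ge d-\kappa\rho$, we have $\Theta(x)\ge d^2/(4\kappa)$. By (12),
$$c_0N\le16\,\kappa\min\{\kappa,\sqrt n\}\,\big(1-d_+^2/d^2\big).$$
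The last factor is at most $1$ for the call that reaches the target. It is at most $2\log(d/d_+)$ for each earlier call. Summation gives the result.

[(ii)] Let $m=\min\{\lfloor n/2\rfloor,\lfloor\kappa^2\rfloor\}$, and choose $\theta$ with $\sin\theta=\sqrt m/\kappa$. Consider the system
$$\pm s_i\cos\theta+t_i\sin\theta\le0,\qquad i=1,\dots,m.$$
If the largest violation at a point is $g$, lowering each $t_i$ by $g/\sin\theta$ makes the point feasible. So the Hoffman constant is at most $\kappa$.

Start each block at $(0,1)$. The origin is feasible, and feasible points have all $t_i\le0$, so the initial distance is $\sqrt m$. A step changes one block and does not increase its norm. It therefore has length at most $2$, and lowers $\sum_it_i$ by at most $2\sin\theta$. After $k$ steps, the distance is at least $(m-2k\sin\theta)/\sqrt m$. Halving it requires $k\ge\kappa\sqrt m/4$, and $m\ge\min\{n,\kappa^2\}/3$. ∎

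**Remark 4.4** Let $Q$ be a symmetric positive definite $n\times n$ matrix with unit diagonal and smallest eigenvalue $\lambda$. In the inner product defined by $Q$, the relaxation steps for the system $\pm(Qu-b)_i\le0$ are the coordinate updates of successive over-relaxation, and one may take $\kappa=\sqrt{n/\lambda}$. So $O(n\lambda^{-1/2}\log(1/\epsilon))$ updates, with adaptively chosen coordinates and factors, reduce the error in the energy norm by the factor $\epsilon$. This is the order obtained by Young [19] for consistently ordered matrices, here with no assumption on the structure of $Q$.

## 5. Concluding Remarks

For $n\ge2$, the error bound (2) does not make single-cut serious steps converge linearly. The best guaranteed rate is $k^{-1/2}$ when the factors are bounded away from 2, and $\sqrt{\min\{n,k\}}/k$ when they may approach 2.

These results concern the number of steps. RP solves quadratic programs and samples from a convex body, and its constants are large, so we claim no saving in arithmetic work or in oracle calls. It would be interesting to know whether a cheap deterministic rule for ordering the cuts satisfies an estimate like (12). Also, the example in Theorem 2.1(ii) depends on $k$. We do not know whether one operator and one starting point can force the rate $1/k$ for all $k$.
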